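# Online Learning to Transport without Convexity: The Minimax Regret of a Fleet of Particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the zeroth-order *Online Learning to Transport* (OLT) problem of Guo, Hur, Liang, and Ryan (2022), $m$ particles move through a sequence of adversarial potentials, and each particle pays and observes the potential at its own position. For non-convex potentials, their algorithm is known to have sublinear regret only under conditions linking consecutive rounds. We remove these conditions and determine the minimax regret, transport cost included, up to a factor $\log^3(mT)$. The result holds for every oblivious sequence of Lipschitz potentials, every $m\ge2$, every compact geodesic space, and every convex transport cost, including kinetic energy and hard speed limits. In particular, two particles in the plane achieve $\widetilde O(\sqrt T)$ regret, as if the whole potential were revealed, although a single particle faces the $T^{2/3}$ barrier of bandits with movement costs. The bound is attained by a *compare or scout* (CoS) algorithm, whose short excursions recover the variance of its loss estimates at every spatial scale. For nonlinear energies that are convex under mixtures, we show that the minimax regret is governed by a quantization error instead.

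## 1 Introduction

Online gradient descent achieves $\sqrt T$ regret while moving only about $T^{-1/2}$ per round. Both properties matter when the decision describes the positions of physical resources, such as drones or drivers. Guo et al. (2022) obtained the same kind of guarantee for decisions that are probability measures. In their zeroth-order framework, the measure is uniform on $m$ particles and the loss is the integral of a potential $V_t$. The player sees $V_t$ at the particles and at a fixed set of hubs. For convex $V_t$, their minimal selection algorithm has $\sqrt T$ regret against all measures on the hubs.

The motivating applications, however, are not convex. For this case, Guo et al. add Gaussian exploration whenever minimal selection is infeasible. The resulting bound contains a term that can be linear in $T$. They control it through a non-expansion condition and a shrinking condition, which tie $V_{t+1}$ to $V_t$. This leaves the basic question open: *what regret can a fleet guarantee when the potentials are non-convex, the feedback is local, and transport is slow or expensive?*

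We answer this question in the following model, which needs no hubs. Let $(\Omega,\rho)$ be a compact metric space of diameter $D>0$. An adversary fixes $1$-Lipschitz functions $V_1,\dots,V_T\colon\Omega\to\mathbb R$ in advance, where $T\ge2$. In round $t$,

- the player chooses, possibly at random, a measure $\mu_t=\frac1m\sum_{j=1}^m\delta_{x_j^t}$;
- the player pays $\mathcal V_t(\mu_t)=\int V_t\,d\mu_t$ and, if $t>1$, an optimal transport cost $\mathcal T_\phi(\mu_{t-1},\mu_t)$, in which a step of length $u$ costs $\phi(u)$;
- the player observes $V_t(x_1^t),\dots,V_t(x_m^t)$.

The regret is measured against all probability measures on $\Omega$:

$$
\mathrm{Reg}_T=\overbrace{\sum_{t=1}^T\mathcal V_t(\mu_t)-\min_{\nu\in\mathcal P(\Omega)}\sum_{t=1}^T\mathcal V_t(\nu)}^{\text{excess loss}}+\overbrace{\sum_{t=1}^{T-1}\mathcal T_\phi(\mu_t,\mu_{t+1})}^{\text{transport cost}} .
$$

Our main theorem states that for every $m\ge2$, up to logarithmic factors, the minimax expected regret is

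$$
\sup_{0<r\le D}\ r\sqrt{T\min\Big\{T,\ \overbrace{\tau(r)}^{\text{crossing time}}\ \overbrace{\big(1+N(r)/m\big)}^{\text{sites per particle}}\Big\}} . \tag{1}
$$

Here $N(r)$ is the covering number of $\Omega$ at radius $r$, and $\tau(r)$ is an explicit function of $\phi$. Under a speed limit $\delta$, it is simply $\lceil r/\delta\rceil$.

The upper bound is the difficult direction. Particles that move rarely must hold their positions for long stretches of time. The errors of their loss estimates are then correlated, which is what leads to $T^{2/3}$ rates in bandit problems. In a metric space, long trips must be rare while short trips must be frequent, so such correlations arise on many time scales at once.

We decompose the variance of the estimates by spatial scale. A pair of particles can earn back each component as a *reduction in loss*: one particle stays in place while the other tries a nearby point for as long as doing so pays. A regularizer built for this purpose weights the variance components so that these gains cancel them.

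**Related work.** With one particle, the problem is a bandit problem with movement costs. Dekel et al. (2014) proved an $\widetilde\Omega(T^{2/3})$ lower bound already for two arms. Koren et al. (2017) obtained the rate $\widetilde\Theta(T^{(d+1)/(d+2)})$ for Lipschitz losses in dimension $d$ with linear movement cost. The idea of resampling the coarse levels of a tree less often is theirs.

With two particles and *free* movement, Eldowa et al. (2026) obtained regret $\widetilde O(T^{1-1/\max\{2,d\}})$; see Eldowa and Gaillard (2026) for a contextual version. Our estimator is a blocked version of their hierarchical two-point estimator. One consequence of (1) is that their rate survives a linear movement cost.

For finitely many arms with switching costs, $\sqrt T$ regret was known when extra observations are free (Cheng et al., 2023), or when the player holds several arms but pays the loss of only one (Shi et al., 2022). In OLT every particle pays. When several distinct arms are played and all pay, the rates of Dong and Tan (2024) are of order $T^{2/3}$.

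The closest work in technique is that of Cesa-Bianchi et al. (2026) on feedback graphs with switching costs. We take two ideas from it: probes that stop when they cease to break even, and the use of a loss reduction to pay for the second moment of an estimator. Their $\sqrt T$ theorem requires that, in every pair of actions, one action reveal the losses of both. This fails in our game for two fleets with disjoint supports. Our contributions are the multiscale cancellation, the regularizer that makes it possible, and the characterization (1).

**Notation.** We write $\mathcal P(\Omega)$ for the Borel probability measures on $\Omega$, and $\mathcal P_m(\Omega)$ for those of the form $\frac1m\sum_{j=1}^m\delta_{x_j}$, with repeated points allowed. The Wasserstein distance of order $\alpha$ is $W_\alpha$. The covering number $N(r)$ is the least number of closed balls of radius $r$ that cover $\Omega$. We set $[n]=\{1,\dots,n\}$ and $[y]_+=\max\{y,0\}$. For a set $J$ of rounds, $V_J=\sum_{t\in J}V_t$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants, and a tilde in $\widetilde O$, $\widetilde\Omega$, or $\widetilde\Theta$ also hides logarithmic factors.

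## 2 Transport Cost, Crossing Time, and Minimax Regret

This section introduces the crossing time, states the main theorem, and proves the elementary inequality behind the algorithm.

### 2.1 Transport Cost and Crossing Time

Let $\phi\colon[0,\infty)\to[0,\infty]$ be convex, with $\phi(0)=0$, and finite at some positive point. Then $\phi(u)$ and $\phi(u)/u$ are nondecreasing. For $\mu,\mu'\in\mathcal P_m(\Omega)$ with atoms $(x_j)$ and $(x'_j)$, define

$$
\mathcal T_\phi(\mu,\mu')=\min_{\sigma}\frac1m\sum_{j=1}^m\phi\big(\rho(x_j,x'_{\sigma(j)})\big),
$$

where $\sigma$ ranges over the permutations of $[m]$. Throughout, we assume that **$\Omega$ is geodesic or $\phi$ is linear**. Convex bodies, road networks, and domains with obstacles under the shortest-path metric are all covered.

**Definition 1 (Crossing time).** For $r>0$, let

$$
\tau(r)=\min_{k\in\{1,2,\dots\}}\Big\{k+\frac kr\,\phi\Big(\frac rk\Big)\Big\},
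$$

and let $k(r)$ be a minimizer. If $\rho(x,y)\le r$, an *$r$-trip* from $x$ to $y$ consists of $k(r)$ equal steps along a geodesic. For linear $\phi$ we have $k(r)=1$, so a trip is a single jump and needs no geodesic.

An $r$-trip takes at most $\tau(r)$ steps and costs at most $\tau(r)\rho(x,y)$. The function $\tau$ is nondecreasing and at least $1$. Doubling $k$ shows that $\tau(2r)\le2\tau(r)$.

**Example 1 (Wasserstein costs).** Let $\phi(u)=(u/\delta)^\alpha$ with $\alpha\ge1$, so that $\mathcal T_\phi=(W_\alpha/\delta)^\alpha$. With $y=r^{1-1/\alpha}/\delta$, we have $\tau(r)=\min_k\{k+k(y/k)^\alpha\}$. Hence $\max\{1,y\}\le\tau(r)\le2\lceil y\rceil$. The case $\alpha=2$ is kinetic energy.

**Example 2 (Speed limit).** Let $\phi=0$ on $[0,\delta]$ and $\phi=\infty$ elsewhere. No particle may move more than $\delta$ per round, and $\tau(r)=\lceil r/\delta\rceil$. We regard this as the case $\alpha=\infty$ of Example 1.

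### 2.2 Minimax Regret for Non-Convex OLT

Let $\mathfrak R_T$ be the infimum over strategies of the supremum of $\mathbb E[\mathrm{Reg}_T]$ over all sequences of $1$-Lipschitz potentials. Define

$$
\Phi(r)=r\sqrt{T\min\{T,\ \tau(r)(1+N(r)/m)\}},\qquad \Phi^*=\sup_{0<r\le D}\Phi(r).
$$

**Theorem 1 (Minimax regret).** For all $\Omega$ and $\phi$ as above and all $m,T\ge2$,

$$
\Phi^*\ \lesssim\ \mathfrak R_T\ \lesssim\ \Phi^*\log^3(mT).
$$

Even if $V_t$ is revealed on all of $\Omega$ after each round, the minimax regret is $\gtrsim\Phi(D)$.

The upper bound is Theorem 2 below, and the lower bounds are proved in Appendix B.1. The constants do not depend on $\Omega$ or $\phi$. For a cube, Appendix B.2 evaluates $\Phi^*$ as follows.

**Corollary 1.** Let $\Omega=[0,1]^d$ with the Euclidean metric, and let $\phi$ be as in Example 1 or 2, with $\alpha\in[1,\infty]$. Up to a factor $\log^3(mT)$ and constants depending on $d$, the average regret $\mathfrak R_T/T$ is the minimum of $1$ and

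$$
T^{-1/2}+(\delta T)^{-1/2}+(mT)^{-1/\max\{2,\,d\}}+(\delta mT)^{-1/\max\{2,\,d-1+1/\alpha\}} .
$$

**Remark 1.** Consider a speed limit $\delta\in[1/T,1]$. In dimension $d\le2$, two particles attain $\widetilde\Theta(\sqrt{T/\delta})$. More particles, hubs, and even full information can improve this only by logarithmic factors. The same holds for $d=3$ when $\delta\le T^{-1/3}$. At the speed $\delta=T^{-1/2}$, where convex potentials permit $\sqrt T$ regret, the non-convex rate for $d\le3$ is therefore $\widetilde\Theta(T^{3/4})$.

### 2.3 Connections to Bandits with Switching Costs

Let $\Omega$ consist of $K\ge2$ points at mutual distance $1$, and let $\phi(u)=\lambda u$. Theorem 1 gives the following.

**Corollary 2.** Consider a $K$-armed bandit with oblivious losses in $[0,1]$. In each round the player makes $m\ge2$ pulls, with repetition allowed. Each pull incurs the loss of its arm, plus $\lambda$ if its arm has changed, and the player pays the average. The minimax regret is

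$$
\widetilde\Theta\Big(\min\big\{T,\ \sqrt{(1+\lambda)(1+K/m)\,T}\big\}\Big).
$$

For $m=1$, $K=2$, and $\lambda=1$, the regret is $\widetilde\Omega(T^{2/3})$ (Dekel et al., 2014). Hence the condition $m\ge2$ in Theorem 1 is necessary.

The next lemma explains what the second particle provides. It is a single-window version of the break-even probe of Cesa-Bianchi et al. (2026). One should read $y_t$ as the advantage of a trial point over a base point.

**Lemma 1 (Scouting inequality).** Let $y_1,\dots,y_n\in[-w,w]$ have partial sums $S_0=0,S_1,\dots,S_n$. Draw $s$ uniformly from $[n]$. Let $s'$ be the first $t\ge s$ with $S_t<S_{s-1}$, or $s'=n$ if there is none. Then

$$
\mathbb E\sum_{t=s}^{s'}y_t\ \ge\ \frac{[S_n]_+^2}{2wn}-w .
$$

*Proof.* Call $s$ good if $S_t\ge S_{s-1}$ for all $t\ge s$. For good $s$, the sum equals $S_n-S_{s-1}\ge0$. For any other $s$, it is at least $-w$, because $S_{s'-1}\ge S_{s-1}$.

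Suppose $S_n>0$. For $v\in[0,S_n)$, let $s(v)-1$ be the last index $t$ with $S_t\le v$. Then $s(v)$ is good and $S_{s(v)-1}\le v<S_{s(v)}$. Each value of $s(v)$ is therefore taken on a set of length at most $w$, and

$$
\frac{S_n^2}2=\int_0^{S_n}(S_n-v)\,dv\le w\sum_{s\text{ good}}(S_n-S_{s-1}).
$$

Averaging over $s$ proves the claim. ∎

A large cumulative difference between two points makes a loss estimate noisy. By Lemma 1, it also yields a gain that is quadratic in that difference, for the price of one round trip.

## 3 Compare or Scout Algorithm with Zeroth-Order Information

We first discretize space and time at matching scales. We then define the algorithm and derive its regret bound from three lemmas.

### 3.1 Cells and Blocks

Put $\ell=2\log(mT)>2$, $r_h=2^{-h}D$, and $N_h=N(r_h)$. Let $H\ge0$ be the largest integer such that $2^H\le T$ and

$$
\ell^4\,\tau(r_h)(1+N_h/m)\le T\qquad\text{for all }h\in[H]. \tag{2}
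$$

By maximality, either $Tr_{H+1}<D\le\Phi(D)$ or $\Phi(r_{H+1})\ge Tr_{H+1}/\ell^2$. In both cases,

$$
Tr_H\le2\ell^2\Phi^* . \tag{3}
$$

If $H=0$, a fleet that never moves has regret at most $DT\le2\ell^2\Phi^*$, and we use that strategy. From now on, assume $H\ge1$. Note that $H\le\ell$ and $N_H\le mT$.

For $h\in[H]$, define

$$
w_h=8r_h,\qquad \tau_h=\tau(w_h),\qquad k_h=k(w_h),\qquad L_h=\bigg\lceil\frac1{\ell^2}\sqrt{\frac{T\tau_h}{1+N_h/m}}\,\bigg\rceil .
$$

By (2) and $\tau_h\le8\tau(r_h)$, the quantity inside the ceiling lies in $[1,T]$. Consequently,

$$
\frac{w_h\tau_hT}{L_h}+\ell^4w_hL_h\Big(1+\frac{N_h}m\Big)\lesssim\ell^2\Phi(r_h). \tag{4}
$$

**Cells.** For $0\le h\le H$, fix an $r_h$-cover $Z_h$ of size $N_h$. For $h\ge1$, give each point of $Z_h$ a parent in $Z_{h-1}$ within distance $r_{h-1}$. Let $Z=Z_H$. Grouping the points of $Z$ by their ancestor in $Z_h$ gives a partition $\mathcal C_h$ into at most $N_h$ *cells*. We write $C_h(x)$ for the cell of $\mathcal C_h$ containing $x$.

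These partitions are nested, $\mathcal C_0=\{Z\}$, and $\mathcal C_H$ consists of singletons. Each cell of $\mathcal C_{h-1}$ has diameter at most $4r_{h-1}=w_h$.

**Blocks.** Call $[T]$ the level-$0$ *core*. For $h=1,\dots,H$, cut each level-$(h-1)$ core into consecutive intervals of length $L_h$, the last of which may be shorter. These are the level-$h$ *blocks*. Removing the first $2k_h$ and the last $k_h$ rounds of such a block leaves its *core*, which may be empty. The removed rounds are reserved for travel.

Level-$1$ blocks are called *epochs*. For an epoch $E$, let $\mathcal J_h(E)$ be the set of nonempty level-$h$ cores in $E$, and define the travel overhead

$$
\Gamma_E=\sum_{h=1}^Hw_h\tau_h\cdot\#\{\text{level-}h\text{ blocks in }E\}.
$$

The total number $n_h$ of level-$h$ blocks satisfies $n_h\le T/L_h+n_{h-1}$, with $n_0=1\le T/L_1$. Thus $n_h\le2\sum_{i\le h}T/L_i$. Since $\sum_{h\ge i}w_h\tau_h\le2w_i\tau_i$, (4) gives

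$$
\sum_E\Gamma_E\le4\sum_{h=1}^H\frac{w_h\tau_hT}{L_h}\lesssim\ell^3\Phi^* . \tag{5}
$$

### 3.2 CoS Algorithm and Regret Bound

Divide the particles into $M=\lfloor m/2\rfloor\ge m/3$ pairs. If $m$ is odd, the remaining particle copies the first particle of the first pair. All particles start at the same point of $Z$, and they move only when a trip is prescribed. During an epoch, all pairs use the same probability vector $\pi$ on $Z$.

**Definition 2 (One pair in one epoch).** The pair draws a level $h$ uniformly from $[H]$ and a role uniformly from $\{\text{compare},\text{scout}\}$. It enters the epoch $E$ with the cell $Z$.

Suppose it enters a level-$i$ block with a cell $C\in\mathcal C_{i-1}$, and let $J$ be the core of that block. If $J$ is empty, the pair stays in place. Otherwise it acts as follows. All moves are $w_i$-trips, and the initial trips leave in the first round of the block.

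- **If $i<h$**, it draws a cell $C_J\in\mathcal C_i$ inside $C$ with probability $\pi(C_J)/\pi(C)$. Both particles travel to a point of $C_J$. The pair then enters each level-$(i+1)$ block of $J$ with the cell $C_J$.
- **If $i=h$ and the pair compares**, it draws $a_J,b_J$ independently from $\pi(\cdot\mid C)$. The first particle travels to $a_J$ and the second to $b_J$.
- **If $i=h$ and the pair scouts**, it draws $a_J,b_J$ in the same way, and $s$ uniformly from $J$. Both particles travel to $a_J$. The second then travels to $b_J$, arriving in round $s$. It stays through the first round $t\in J$, $t\ge s$, with $\sum_{u=s}^t\big(V_u(a_J)-V_u(b_J)\big)<0$, or through the end of $J$ if there is none. It then returns to $a_J$.

All draws use fresh randomness. A scouting pair reports $G=0$. A comparing pair reports

$$
G(x)=\sum_{J\in\mathcal J_h(E)}\frac{\mathbf 1\{a_J\in C_h(x)\}}{\pi(C_h(x))}\big(V_J(a_J)-V_J(b_J)\big),\qquad x\in Z .
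$$

The reserved rounds leave room for every trip. By induction, both particles are at points of $C$ in the first and last rounds of a block entered with $C$. Hence every $w_i$-trip above joins points at distance at most $w_i$, as required. The stopping rule and the report use only observed values.

It remains to choose $\pi$. Set

$$
\kappa=48\ell^2,\qquad \gamma=e^{-\ell}=(mT)^{-2},\qquad \beta_0=\kappa w_1L_1,\qquad \beta_h=\frac{\kappa w_hL_h}{M}\quad(h\in[H]).
$$

Let $\mathcal K$ be the set of probability vectors on $Z$ whose entries are all at least $\gamma$. For $\pi\in\mathcal K$, define

$$
\Psi(\pi)=-36\ell\sum_{h=0}^H\beta_h\sum_{C\in\mathcal C_h}\log\sum_{x\in C}\pi(x)^{1-1/\ell},\qquad\Lambda_\pi(x)=\sum_{h=0}^H\frac{\beta_h}{\pi(C_h(x))}.
$$

The regularizer $\Psi$ is convex, since the negative logarithm of a positive concave function is convex. It acts like a log-barrier on the masses of the cells (cf. Foster et al., 2016) and like a Tsallis entropy inside each cell (cf. Abernethy et al., 2015). Its effect is to give the point $x$ the stepsize $1/\Lambda_\pi(x)$.

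**Definition 3 (Compare or Scout algorithm).** At the start of epoch $E$, choose

$$
\pi_E\in\operatorname*{argmin}_{\pi\in\mathcal K}\Big\{\Psi(\pi)+\sum_{E'\text{ before }E}\langle\pi,g_{E'}\rangle\Big\}.
$$

The $M$ pairs follow Definition 2 independently, with $\pi=\pi_E$, and report $G^1,\dots,G^M$. Let $\hat g_E=\frac{2H}M\sum_{j=1}^MG^j$. Obtain $g_E(x)$ by clipping $\hat g_E(x)$ to the interval $[-\Lambda_{\pi_E}(x),\Lambda_{\pi_E}(x)]$.

For the analysis, fix an epoch $E$, condition on the earlier epochs, and write $\pi=\pi_E$. Let $\|\cdot\|$ be the norm of $L^2(\pi)$, and let $P_hf(x)$ be the $\pi$-average of $f$ over $C_h(x)$. The $P_h$ are nested orthogonal projections, and $P_H$ is the identity. The central quantity is the multiscale variance

$$
Q_E=\sum_{h=1}^H\ \sum_{J\in\mathcal J_h(E)}\frac{\|V_J-P_{h-1}V_J\|^2}{w_hL_h}.
$$

The sum of the $Q_E$ can be of order $DT$. However, $Q_E$ enters the next two lemmas with opposite signs. Expectations in both lemmas are conditional on the earlier epochs.

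**Lemma 2 (Cost of an epoch).** The expected loss plus transport cost in $E$ is at most

$$
\langle\pi,V_E\rangle+12\Gamma_E-\frac{Q_E}{12H}.
$$

**Lemma 3 (Loss estimates).** For every probability vector $u$ on $Z$,

$$
\langle\pi-u,V_E\rangle\le\mathbb E\langle\pi-u,g_E\rangle+3\Gamma_E+\frac{2D}T .
$$

Moreover,

$$
\mathbb E\sum_{x\in Z}\frac{\pi(x)g_E(x)^2}{4\Lambda_\pi(x)}\le\frac{Q_E}{12H}+3\Gamma_E .
$$

**Lemma 4 (Update).** For every $u\in\mathcal K$ and every realization,

$$
\sum_E\langle\pi_E-u,g_E\rangle\le R+\sum_E\sum_{x\in Z}\frac{\pi_E(x)g_E(x)^2}{4\Lambda_{\pi_E}(x)},\qquad\text{where }R=36\ell(\ell+1)\sum_{h=0}^H\beta_hN_h .
$$

The three lemmas are proved in Appendices A.1–A.3.

**Theorem 2 (Regret bound for CoS).** For all $m\ge2$ and every sequence of $1$-Lipschitz potentials, the CoS algorithm satisfies $\mathbb E[\mathrm{Reg}_T]\lesssim\Phi^*\log^3(mT)$.

*Proof.* The best comparator is a Dirac mass at a minimizer $x^*$ of $V_{[T]}$. Choose $z\in Z$ within distance $r_H$ of $x^*$, and let $u=(1-\gamma|Z|)\delta_z+\gamma\mathbf 1\in\mathcal K$. Since $\gamma|Z|\le1/T$,

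$$
\langle u,V_{[T]}\rangle\le V_{[T]}(x^*)+Tr_H+D .
$$

Sum Lemma 2 and the first part of Lemma 3 over the at most $T$ epochs. Then apply Lemma 4 and the second part of Lemma 3. The terms in $Q_E$ cancel, leaving

$$
\mathbb E[\mathrm{Reg}_T]\le R+18\sum_E\Gamma_E+Tr_H+3D .
$$

We have $R\lesssim\ell^4\sum_{h=1}^Hw_hL_h(1+N_h/m)$. The claim follows from (3), (4), (5), and $D\le\Phi^*$. ∎

**Remark 2.** The bound on transport cost holds for every realization, so a speed limit is never violated. The algorithm uses only differences of potential values within a pair, and it solves one convex program in at most $mT$ variables per epoch.

### 3.3 Further Extensions

For a potential functional, the best comparator is a single point. Many allocation problems instead reward a fleet that spreads out. We show that the crossing time also governs such problems.

Call $\mathcal E\colon\mathcal P(\Omega)\to\mathbb R$ *admissible* if, for every $\mu$, there is a $1$-Lipschitz function $V$ such that

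$$
\mathcal E(\nu)\ge\mathcal E(\mu)+\int V\,d(\nu-\mu)\qquad\text{for all }\nu\in\mathcal P(\Omega). \tag{6}
$$

This is convexity under mixtures, and it does not require displacement convexity. Potential functionals are admissible. So are the distances $W_1(\cdot,\nu_0)$ and $W_2^2(\cdot,\nu_0)/(2D)$ to a demand distribution $\nu_0$, with $V$ a Kantorovich potential. So is the interaction functional $\frac12\iint U\,d\mu\,d\mu$ for a positive semidefinite kernel $U$ that is $1$-Lipschitz in each variable.

Replace $\mathcal V_t$ in $\mathrm{Reg}_T$ by an admissible $\mathcal E_t$, which the adversary may now choose *after* seeing $\mu_t$. The player observes, at the particles only, a function $V_t$ satisfying (6) at $\mu_t$. Define the quantization error

$$
q_m=\max_{\nu\in\mathcal P(\Omega)}\ \min_{\mu\in\mathcal P_m(\Omega)}W_1(\mu,\nu).
$$

**Theorem 3 (Nonlinear energies).** For every $m\ge1$, a deterministic strategy guarantees

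$$
\mathrm{Reg}_T\lesssim q_mT+\Phi(D)\sqrt{\log(2m)} .
$$

Conversely, every strategy has $\mathbb E[\mathrm{Reg}_T]\gtrsim q_mT+\Phi(D)$ on some fixed sequence of admissible energies. Every deterministic strategy has $\mathrm{Reg}_T\ge q_mT$ on some fixed sequence of potential functionals.

The proof is in Appendix A.4. Since $q_m>0$, the last statement shows that randomization is necessary in Theorem 1.

## 4 Discussion

We have characterized the regret of zeroth-order OLT with non-convex Lipschitz potentials. The domain enters through its covering numbers, the transport cost through its crossing time, and the fleet through the number of sites per particle. The step from one particle to two changes the exponent of $T$, because a pair can turn the variance of its own estimates into a gain.

Several questions remain. We have not determined the logarithmic factors, and Theorem 2 bounds the regret only in expectation. The comparator is static, and the optimal rate against a moving target is open. Interaction energies with indefinite kernels are not covered by either Theorem 1 or Theorem 3. For them, moving one particle changes the losses of the others, so the scouting argument does not apply directly.

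## Appendix A. Proofs of the Regret Bounds in Section 3

Let $A_h$ be the union of the level-$h$ cores, so that $[T]=A_0\supseteq A_1\supseteq\dots\supseteq A_H$, and put $A_{H+1}=\emptyset$. Set $\varepsilon_t=w_h$ for $t\in A_{h-1}\setminus A_h$ with $h\in[H]$, and $\varepsilon_t=0$ for $t\in A_H$. Write $\varepsilon_J=\sum_{t\in J}\varepsilon_t$. A level-$h$ block has at most $3k_h\le3\tau_h$ rounds outside its core, so

$$
\varepsilon_E\le3\Gamma_E . \tag{7}
$$

### A.1 Proof of Lemma 2

Fix a pair and condition on its level $h$ and its role. By induction on $i\le h$, it enters any given level-$i$ block with the cell $C\in\mathcal C_{i-1}$ with probability $\pi(C)$. In particular, $a_J$ and $b_J$ each have law $\pi$. They are independent and identically distributed given the entry cell, so for $J\in\mathcal J_h(E)$,

$$
\mathbb E\big[V_J(a_J)-V_J(b_J)\big]_+^2=\tfrac12\,\mathbb E\big(V_J(a_J)-V_J(b_J)\big)^2=\|V_J-P_{h-1}V_J\|^2 . \tag{8}
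$$

*Transport.* Each level-$i$ block prescribes at most three $w_i$-trips per particle, each costing at most $w_i\tau_i$. The total per particle is at most $3\Gamma_E$.

*Rounds outside $A_h$.* Such a round $t$ lies in $A_{i-1}\setminus A_i$ for a unique $i\le h$. Let $C$ be the entry cell of its level-$i$ block. Each particle is at a point of $C$ or on a geodesic between two such points, so it is within $2w_i$ of every point of $C$. Averaging over $C$, its expected loss is at most $\langle\pi,V_t\rangle+2\varepsilon_t$. By (7), the total excess is at most $6\Gamma_E$.

*Rounds in a core $J\in\mathcal J_h(E)$.* A particle that stays at $a_J$ or at $b_J$ throughout $J$ has expected loss $\langle\pi,V_J\rangle$. The only other case is the second particle of a scouting pair. It travels during at most $2k_h$ rounds of $J$, and in each of them it loses at most $w_h$ more than it would at $a_J$. Apply Lemma 1 with $y_t=V_t(a_J)-V_t(b_J)$ and $w=w_h$, and use (8) and $|J|\le L_h$. Its expected loss on $J$ is at most

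$$
\langle\pi,V_J\rangle+(2k_h+1)w_h-\frac{\|V_J-P_{h-1}V_J\|^2}{2w_hL_h}.
$$

The middle terms sum to at most $3\Gamma_E$.

Thus every particle has expected cost at most $\langle\pi,V_E\rangle+12\Gamma_E$. A pair scouts at level $h$ with probability $1/(2H)$, so its second particle saves a further $Q_E/(4H)$ in expectation. Finally, $\mathcal T_\phi$ is at most the average movement cost of the labelled particles. Averaging over the particles and using $M/m\ge1/3$ proves the lemma. ∎

### A.2 Proof of Lemma 3

Write $\Lambda=\Lambda_\pi$, $\hat g=\hat g_E$, $g=g_E$, and $\mathcal J_h=\mathcal J_h(E)$. Let $\Delta_h=P_h-P_{h-1}$. The $\Delta_h$ are mutually orthogonal projections. Let $\mathbb E_h$ denote expectation given that a fixed pair compares at level $h$. When $x\in Z$ is fixed, abbreviate $p_i=\pi(C_i(x))$, so that $p_0=1$.

Define $\widetilde V_t=P_hV_t$ for $t\in A_h\setminus A_{h+1}$, $0\le h\le H$. Then

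$$
\max_{Z}|\widetilde V_t-V_t|\le\varepsilon_t,\qquad\langle\pi,\widetilde V_t\rangle=\langle\pi,V_t\rangle,\qquad\Delta_h\widetilde V_t=\mathbf 1\{t\in A_h\}\,\Delta_hV_t . \tag{9}
$$

**Step 1: Mean.** Consider a pair comparing at level $h$. Let $\mathcal F_i$ be generated by its draws in blocks of level at most $i$, with $\mathcal F_0$ trivial. Given $a_J\in C_h(x)$, the points $a_J$ and $b_J$ have laws $\pi(\cdot\mid C_h(x))$ and $\pi(\cdot\mid C_{h-1}(x))$. Together with (9), this gives $\mathbb E_hG=\Delta_h\widetilde V_E$. The same computation inside a level-$i$ core gives, for $1\le i<h$,

$$
\mathbb E_h[G(x)\mid\mathcal F_i]=\sum_{J\in\mathcal J_i}\frac{\mathbf 1\{C_J=C_i(x)\}}{p_i}\,\Delta_h\widetilde V_J(x). \tag{10}
$$

It follows that $\mathbb E\hat g=\sum_h\mathbb E_hG=\widetilde V_E-P_0\widetilde V_E$. Since $P_0\widetilde V_E$ is constant, (9) yields

$$
\langle\pi-u,V_E\rangle\le\mathbb E\langle\pi-u,\hat g\rangle+\varepsilon_E . \tag{11}
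$$

**Step 2: Second moment.** Decompose the variance of $G(x)$ along $\mathcal F_0\subseteq\dots\subseteq\mathcal F_h$. Given $\mathcal F_{i-1}$, the summands in (10) are independent. Given $\mathcal F_{h-1}$, so are the summands defining $G(x)$. Bounding the variance of each summand by its second moment gives

$$
\mathbb E_hG(x)^2\le\big(\Delta_h\widetilde V_E(x)\big)^2+\sum_{i=1}^{h-1}\sum_{J\in\mathcal J_i}\frac{\big(\Delta_h\widetilde V_J(x)\big)^2}{p_i}+\sum_{J\in\mathcal J_h}\frac{\mathbb E_h\big[\mathbf 1\{a_J\in C_h(x)\}(V_J(a_J)-V_J(b_J))^2\big]}{p_h^2}.
$$

Multiply by $\pi(x)/\Lambda(x)$. In each level-$i$ term use $1/\Lambda(x)\le p_i/\beta_i$, treating the first term as level $0$. Summing over $x$ and using (8), we obtain

$$
\sum_x\frac{\pi(x)}{\Lambda(x)}\mathbb E_hG(x)^2\le\frac{\|\Delta_h\widetilde V_E\|^2}{\beta_0}+\sum_{i=1}^{h-1}\sum_{J\in\mathcal J_i}\frac{\|\Delta_h\widetilde V_J\|^2}{\beta_i}+2\sum_{J\in\mathcal J_h}\frac{\|V_J-P_{h-1}V_J\|^2}{\beta_h}. \tag{12}
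$$

Let $\widetilde Q$ be defined like $Q_E$, with $\widetilde V$ in place of $V$. In rounds of $E$ outside its core, $\widetilde V_t$ is constant on $Z$. The level-$1$ term of $\widetilde Q$ therefore shows that

$$
\frac{\|\mathbb E\hat g\|^2}{\beta_0}=\sum_{h=1}^H\frac{\|\Delta_h\widetilde V_E\|^2}{\beta_0}\le\frac{\widetilde Q}\kappa .
$$

Orthogonality also gives $\sum_{h>i}\|\Delta_h\widetilde V_J\|^2\le\|\widetilde V_J-P_{i-1}\widetilde V_J\|^2$. Hence the sum of (12) over $h$ is at most $(\widetilde Q+M\widetilde Q+2MQ_E)/\kappa$.

The reports of the pairs are independent, so $\operatorname{Var}\hat g(x)\le\frac{2H}M\sum_h\mathbb E_hG(x)^2$. Adding the squared mean, and using $|g|\le|\hat g|$,

$$
\mathbb E\sum_x\frac{\pi(x)g(x)^2}{\Lambda(x)}\le\frac H\kappa\big(5\widetilde Q+4Q_E\big). \tag{13}
$$

For $J\in\mathcal J_i$, every $t\in J$ has $\varepsilon_t\le w_i/2$, so $\varepsilon_J\le w_iL_i/2$. By (9),

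$$
\|\widetilde V_J-P_{i-1}\widetilde V_J\|^2\le2\|V_J-P_{i-1}V_J\|^2+2\varepsilon_J^2\le2\|V_J-P_{i-1}V_J\|^2+w_iL_i\,\varepsilon_J .
$$

Thus $\widetilde Q\le2Q_E+H\varepsilon_E$. Since $\kappa\ge48H^2$, one quarter of the right side of (13) is at most

$$
\frac{14Q_E+5H\varepsilon_E}{192H}\le\frac{Q_E}{12H}+\varepsilon_E .
$$

With (7), this proves the second claim.

**Step 3: Clipping.** Fix $x$ and put $\theta=\kappa/(2M\Lambda(x))$. Then $\theta w_iL_i\le p_i$ for all $i\in[H]$, and $2M\theta w_1L_1\le1$.

Consider a pair comparing at level $h$. For a block $I$ of level $i\le h$, define

$$
U_I=\sum_{J\in\mathcal J_h,\ J\subseteq I}\frac{w_h|J|}{p_h}\,\mathbf 1\{a_J\in C_h(x)\}.
$$

Then $|G(x)|\le U_E$. We claim that, conditionally on entering $I$ with the cell $C_{i-1}(x)$,

$$
\mathbb E_he^{\theta U_I}\le\exp\big(2\theta w_i|I|/p_{i-1}\big). \tag{14}
$$

We use downward induction on $i$. If the core of $I$ is empty, then $U_I=0$. Otherwise, the draw made in $I$ (the cell $C_J$ if $i<h$, the point $a_J$ if $i=h$) lands in $C_i(x)$ with probability $p_i/p_{i-1}$. If it does not, then $U_I=0$. If it does, the conditional expectation of $e^{\theta U_I}$ is at most $\exp(\theta w_i|I|/p_i)$. This is immediate for $i=h$. For $i<h$, it follows from (14) for the conditionally independent sub-blocks, because $2w_{i+1}=w_i$. Using $e^y-1\le2y$ on $[0,1]$, we conclude that

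$$
\mathbb E_he^{\theta U_I}\le1+\frac{p_i}{p_{i-1}}\Big(e^{\theta w_i|I|/p_i}-1\Big)\le1+\frac{2\theta w_i|I|}{p_{i-1}},
$$

which proves (14).

Taking $I=E$ gives $\mathbb Ee^{\theta|G(x)|}\le e^{2\theta w_1L_1}$ for every pair, whatever its level and role. Let $\theta'=M\theta/(2H)=\kappa/(4H\Lambda(x))$. By independence, $\mathbb Ee^{\theta'|\hat g(x)|}\le e$. Since $[y]_+\le e^{\theta'y-1}/\theta'$,

$$
\mathbb E|\hat g(x)-g(x)|=\mathbb E\big[|\hat g(x)|-\Lambda(x)\big]_+\le\frac{4H\Lambda(x)}\kappa\,e^{-\kappa/(4H)} .
$$

Here $\Lambda(x)/\kappa\le3w_1T/\gamma=12DT/\gamma$ and $e^{-\kappa/(4H)}\le\gamma^{12}$. The right side is therefore at most $48HDT\gamma^{11}\le D/T$. Combining this with (11) and (7) proves the first claim. ∎

### A.3 Proof of Lemma 4

Let $B_f(\pi',\pi)=f(\pi')-f(\pi)-\langle\nabla f(\pi),\pi'-\pi\rangle$ be the Bregman divergence of $f$. Put $\zeta=1/\ell\le1/2$ and $F_C(\pi)=\sum_{x\in C}\pi(x)^{1-\zeta}$. Since $\gamma^{-\zeta}=e$, on $\mathcal K$ we have

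$$
\gamma\le F_C(\pi)\le e\,\pi(C)\le e .
$$

In particular, $\max_{\mathcal K}\Psi-\min_{\mathcal K}\Psi\le R$.

Let $\pi,\pi'\in\mathcal K$ and $v_x=\pi'(x)/\pi(x)$. The inequality $-\log y\ge1-y$ gives

$$
B_{-\log F_C}(\pi',\pi)\ge\frac{B_{-F_C}(\pi',\pi)}{F_C(\pi)}=\frac{1}{F_C(\pi)}\sum_{x\in C}\pi(x)^{1-\zeta}\psi(v_x),
$$

where $\psi(v)=\zeta+(1-\zeta)v-v^{1-\zeta}$. The function $\psi$ is convex, with $\psi(1)=\psi'(1)=0$. On $(0,2]$ we have $\psi''(v)=\zeta(1-\zeta)v^{-1-\zeta}\ge\zeta/6$. Hence $\psi(v)\ge\frac\zeta{12}\min\{(v-1)^2,|v-1|\}$ for all $v>0$. Summing over cells and levels, and using $36\ge12e$,

$$
B_\Psi(\pi',\pi)\ge\sum_x\pi(x)\Lambda_\pi(x)\min\{(v_x-1)^2,\ |v_x-1|\}.
$$

If $|g(x)|\le\Lambda_\pi(x)$ for all $x$, maximizing over each $v_x$ separately gives

$$
\langle\pi-\pi',g\rangle-B_\Psi(\pi',\pi)\le\sum_x\frac{\pi(x)g(x)^2}{4\Lambda_\pi(x)}. \tag{15}
$$

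The rest is the standard follow-the-regularized-leader argument. Number the epochs $1,\dots,n$. For $i\le n+1$, let $f_i=\Psi+\sum_{i'<i}\langle\cdot,g_{i'}\rangle$, with minimizer $\pi_i$ on $\mathcal K$. First-order optimality of $\pi_i$ gives

$$
f_{i+1}(\pi_{i+1})\ge f_i(\pi_i)+B_\Psi(\pi_{i+1},\pi_i)+\langle\pi_{i+1},g_i\rangle .
$$

Sum over $i$ and use $f_{n+1}(\pi_{n+1})\le f_{n+1}(u)$ to obtain

$$
\sum_{i=1}^n\langle\pi_i-u,g_i\rangle\le\Psi(u)-\Psi(\pi_1)+\sum_{i=1}^n\big(\langle\pi_i-\pi_{i+1},g_i\rangle-B_\Psi(\pi_{i+1},\pi_i)\big).
$$

The estimates are clipped, so (15) applies to every summand. ∎

### A.4 Proof of Theorem 3

Write $q=q_m$, $\tau=\tau(D)$, and $k=k(D)$. We have $q>0$ because $\mathcal P_m(\Omega)$ is a proper closed subset of $\mathcal P(\Omega)$.

**Upper bound.** If $\tau>T$, a fleet that never moves has regret at most $DT=\Phi(D)$, by (6). Assume $\tau\le T$.

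Let $Z'$ be a maximal set with pairwise distances greater than $5q$. It is a $5q$-cover, and $|Z'|<2m$. Indeed, suppose $\nu$ were uniform on $2m$ of its points. For any $\mu\in\mathcal P_m(\Omega)$, at least $m$ of these points would be farther than $5q/2$ from the support of $\mu$. This would force $W_1(\mu,\nu)\ge5q/4$, contradicting the definition of $q$.

After round $t$, form the smallest $1$-Lipschitz function consistent with the observations, as in Lipschitz global optimization (Shubert, 1972):

$$
\underline V_t(x)=\max_{j\in[m]}\big\{V_t(x_j^t)-\rho(x,x_j^t)\big\}.
$$

It satisfies $\underline V_t\le V_t$, with equality at the particles. Let $\pi_t\propto\exp(-\eta\sum_{s<t}\underline V_s)$ on $Z'$. By (6), for every $\nu$,

$$
\mathcal E_t(\mu_t)-\mathcal E_t(\nu)\le\int\underline V_t\,d(\mu_t-\nu)\le W_1(\mu_t,\pi_t)+\int\underline V_t\,d(\pi_t-\nu). \tag{16}
$$

Exponential weights on $n$ experts, with losses of range $D$ in each round, has regret at most $(\log n)/\eta+\eta D^2T/8$ on every sequence (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). The last terms in (16) therefore sum to at most

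$$
\frac{\log(2m)}\eta+\frac{\eta D^2T}8+5qT .
$$

Also $\pi_{t+1}\ge e^{-\eta D}\pi_t$, so $W_1(\pi_t,\pi_{t+1})\le\eta D^2$.

Let $\hat\pi_t\in\mathcal P_m(\Omega)$ be within $W_1$-distance $q$ of $\pi_t$. The fleet starts at $\hat\pi_1$ and keeps an index $s$, initially $1$. In rounds $t=1,1+k,1+2k,\dots$, it checks whether $W_1(\pi_s,\pi_t)>q$. If so, the particles make $D$-trips along a $W_1$-optimal matching from $\hat\pi_s$ to $\hat\pi_t$, and $s$ is reset to $t$. Otherwise they stay.

At each check, $W_1(\pi_s,\pi_t)\le q+k\eta D^2$, so any move has $W_1$-length at most $3q+k\eta D^2$. The triangle inequality then gives $W_1(\mu_t,\pi_t)\le4q+2k\eta D^2$ in every round. A move costs at most $\tau W_1(\hat\pi_s,\hat\pi_t)\le3\tau W_1(\pi_s,\pi_t)$, so the total transport cost is at most $3\tau\eta D^2T$. Altogether,

$$
\mathrm{Reg}_T\le9qT+\frac{\log(2m)}\eta+6\tau\eta D^2T .
$$

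Optimizing $\eta$ gives $\mathrm{Reg}_T\le 9qT+5D\sqrt{\tau T\log(2m)}$, and $D\sqrt{\tau T}\le\Phi(D)$.

**Lower bounds.** Let $\nu^*$ attain the maximum defining $q$. The fixed energy $W_1(\cdot,\nu^*)$ forces regret at least $qT$. Potential functionals force expected regret $\gtrsim\Phi(D)$ by Appendix B.1, which is valid for every $m\ge1$.

Finally, against a deterministic strategy, choose a $1$-Lipschitz $V_t$ with $\int V_t\,d(\mu_t-\nu^*)=W_1(\mu_t,\nu^*)\ge q$ in each round. This sequence can be computed in advance by simulating the strategy. ∎

## Appendix B. Supplementary Proofs for Section 2

### B.1 Lower Bounds in Theorem 1

We reduce the game to a bandit problem on well-separated sites and adapt the change-of-measure argument of Auer et al. (2002).

Fix $r\in(0,D]$ and put $a=r/8$. There are $K\ge\max\{2,N(r)\}$ points $z_1,\dots,z_K$ with pairwise distances at least $r$. To find them, take a maximal $r$-separated set containing two points at distance $D$. Call the open ball $B_i$ of radius $2a$ around $z_i$ the $i$-th *well*. Given $y_t\in\{0,a\}^K$, define the $1$-Lipschitz function

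$$
V_t(x)=\min\Big\{2a,\ \min_{i\in[K]}\big(y_t(i)+\rho(x,z_i)\big)\Big\}.
$$

It equals $2a$ outside the wells. On $B_i$ it depends only on $y_t(i)$, and it is at least $V_t(z_i)=y_t(i)$.

**The cost of changing wells.** Follow individual particles along optimal matchings, chosen by a fixed rule. Then $\mathcal T_\phi$ equals their average movement cost. The *label* of a particle is the index of the last well it has visited, including the current round. Before any visit, it is the index of a site nearest to the particle's initial position. A particle with label $i$ loses at least $y_t(i)$, and at least $y_t(i)+a$ if it is outside the wells.

Suppose a label changes in round $t$. Let $s<t$ be the last earlier round in which the particle was in a well, or $s=1$ if there is none. In round $s$, the particle was at distance at least $r/2$ from the center of its new well. It has therefore covered distance at least $a$ in $k=t-s$ steps, spending the $k-1$ intermediate rounds outside the wells. By Jensen's inequality, its extra loss and movement cost add up to at least

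$$
(k-1)a+k\phi(a/k)\ge a(\tau(a)-1). \tag{17}
$$

Different label changes of a particle are charged for disjoint rounds and steps.

**The random potentials.** Let

$$
b=\min\big\{T,\ \max\{1,\lfloor(\tau(a)-1)/2\rfloor\}\big\},\qquad n=\lfloor T/b\rfloor,\qquad K'=\max\{1,K/m\},
$$

and put $\epsilon=\frac18\min\{1,\sqrt{K'/n}\}$. Then $bn\ge T/2$ and

$$
b\ge\min\{T,\tau(a)/5\}\ge\min\{T,\tau(r)/40\}.
$$

Divide the first $bn$ rounds into $n$ *phases* of length $b$, and set $V_t=0$ afterwards. The vector $y_t$ is constant in each phase, and its entries are independent across wells and phases. Under $\mathbb P_0$, every $y_t(i)/a$ is Bernoulli with mean $1/2$. Under $\mathbb P_i$, the mean for well $i$ is $1/2-\epsilon$ instead.

Let $Y_i\le mn$ count the pairs (particle, phase) such that the particle has label $i$ in the first round of the phase. Let $S$ count the label changes that occur in a phase after its first round. If $b=1$, then $S=0$. Otherwise, each such change costs the particle at least $2ab$ by (17), and it lowers the loss of the particle's labels in that phase by at most $ab$.

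The label in the first round of a phase is independent of that phase's values. Comparing with $\delta_{z_i}$ therefore gives

$$
\mathbb E_i[\mathrm{Reg}_T]\ge ab\,\mathbb E_i\Big[\epsilon\Big(n-\frac{Y_i}m\Big)+\frac Sm\Big]\ge ab\epsilon n\,\mathbb E_iX_i, \tag{18}
$$

where

$$
X_i=\min\Big\{1,\ 1-\frac{Y_i}{mn}+\frac S{mn}\Big\}\in[0,1].
$$

Since $\sum_iY_i=mn$, we always have $\frac1K\sum_iX_i\ge1-\frac1K\ge\frac12$.

**Change of measure.** Consider the transcript consisting of the player's randomness and the values $y_t(i)$ of the visited wells. Stop it just before the feedback of the first round in which the running count $S$ exceeds $mn$. Each $X_i$ is a function of the stopped transcript, because $X_i=1$ whenever stopping occurs.

Let $O_i$ be the number of phases whose value for well $i$ appears in this transcript. Then $O_i\le n$. Each such value is seen by a particle that either began the phase with label $i$ or changed to that label during the phase. Hence $\sum_iO_i\le2mn$, and so $\frac1K\sum_iO_i\le2n/K'$.

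The relative entropy of Bernoulli$(1/2)$ with respect to Bernoulli$(1/2-\epsilon)$ is at most $4\epsilon^2$. The chain rule and Pinsker's inequality give $|\mathbb E_iX_i-\mathbb E_0X_i|\le\epsilon\sqrt{2\,\mathbb E_0O_i}$. By concavity of the square root,

$$
\frac1K\sum_{i=1}^K\mathbb E_iX_i\ge\frac12-2\epsilon\sqrt{n/K'}\ge\frac14 .
$$

By (18), some fixed sequence of potentials has expected regret at least

$$
\frac{ab\epsilon n}4=\frac a{32}\min\big\{bn,\ \sqrt{b\cdot bn\cdot K'}\big\}\gtrsim\Phi(r),
$$

where we used $K'\ge\frac12(1+N(r)/m)$. Taking the supremum over $r$ proves $\mathfrak R_T\gtrsim\Phi^*$.

For full information, take $r=D$, use only two sites at distance $D$, and set $K'=1$. Let the transcript contain the values of both wells. The argument then needs only $O_i\le n$, and it gives the lower bound $\gtrsim\Phi(D)$. ∎

### B.2 Proofs of Corollaries 1 and 2

On the cube, $N(r)$ is of order $r^{-d}$, and $\tau(r)$ is of order $1+r^{1-1/\alpha}/\delta$. Expand the product $\tau(r)(1+N(r)/m)$. Up to constants depending on $d$, the ratio $\Phi(r)/T$ is the sum of the four terms $\min\{r,\ r^{1-v/2}n^{-1/2}\}$ with

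$$
(v,n)=(0,\,T),\qquad(1/\alpha-1,\ \delta T),\qquad(d,\,mT),\qquad(d-1+1/\alpha,\ \delta mT).
$$

The supremum of such a term over $0<r\le1$ is $\min\{1,n^{-1/\max\{2,v\}}\}$. Extending the range to $r\le\sqrt d$ changes only the constants. This proves Corollary 1.

For Corollary 2, we have $\tau(r)=1+\lambda$, and $N(r)=K$ for $r<1$. Every loss vector in $[0,1]^K$ is $1$-Lipschitz, and the potentials in Appendix B.1 take values in $[0,1]$. Both bounds of Theorem 1 therefore apply. ∎
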